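# Fluctuations of the minimum of the empirical risk

Claude

*Autonomous unpublished manuscript*

We determine how much the minimal number of training errors over a class of VC dimension $d$ can fluctuate. Its standard deviation exceeds that of a binomial variable with the same mean by at most a constant times $\sqrt d$, whatever the sample size, and a corresponding Bernstein inequality holds for both tails. The bound is optimal and cannot be obtained from the Efron-Stein inequality. It follows from a logarithmic Sobolev inequality in which the sample space is explored in an adaptive order. The same method shows that the expected supremum in the variance factor of Talagrand's inequality may be replaced by an expected shattering dimension.

*AMS subject classifications.* Primary 60E15; secondary 60C05, 68Q32.

*Key words and phrases.* Concentration inequalities; empirical risk; entropy method; VC dimension.

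## 1. Introduction

The basic concentration inequality for suprema of empirical processes is due to Talagrand [18]. Ledoux [10] derived inequalities of this kind from logarithmic Sobolev inequalities, and his approach was sharpened by Massart [12], Bousquet [5], and Klein and Rio [9]. Boucheron, Lugosi, and Massart [2] turned it into exponential versions of the Efron-Stein inequality. Their last application concerns the least number $Z$ of errors that a classifier from a class of VC dimension $d$ makes on $n$ independent examples.

If the class has one element, then $Z$ is binomial with variance $\mathbb EZ(1-\mathbb EZ/n)$. How much can the minimization add to this? Theorem 19 of [2] gives a variance factor of order $\mathbb EZ+\sqrt{nd}$. With relative deviation bounds, the argument of [2] bounds the variance by a multiple of $\mathbb EZ+d\log(en/d)$. This is the best general estimate we know of, and we have not seen it asked whether the sample size must appear at all. For example, suppose $d$ is fixed and the sample can be classified perfectly with probability $1/2$. Is $Z$ then bounded in probability, uniformly over $n$, the class, and the distribution?

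We show that

$$\sqrt{\mathrm{Var}(Z)}\le \sqrt{\mathbb EZ\,(1-\mathbb EZ/n)}+C\sqrt d ,$$

together with the corresponding tail bounds. In particular, the answer to the last question is yes. The leading constant and the order of the second term are optimal. By contrast, the Efron-Stein estimate can be of order $d\log(n/d)$ when $\mathbb EZ\le 2d$. We also treat real-valued classes with arbitrary penalties, and obtain a strengthening, up to constants, of the Bernstein form of Talagrand's inequality for identically distributed variables.

Logarithmic improvements of the Efron-Stein inequality usually come from hypercontractivity, see Talagrand [17] and Chatterjee [6]. Ours comes from the order in which the chain rule for entropy is applied. We search the sample space for the sample points, always looking next at a location of small influence. Roughly speaking, when $N$ points remain hidden, a VC bound for these points alone provides a location of influence at most $(Z+d\log(N/d))/N$. Truncated at one, these numbers have a sum of squares of order $Z+d$.

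Adaptive orderings were used by Garbe and Vondrák [7] to control martingale increments under negative dependence, and by O'Donnell, Saks, Schramm, and Servedio [13] to bound variances along decision trees. Applying a VC bound to part of the sample in order to remove a logarithm is an idea from optimal PAC learning, see Simon [16], Hanneke [8], and Rawal and Zhivotovskiy [15]. For real-valued classes we use a counting argument of Alon, Hanneke, Holzman, and Moran [1].

Section 2 states the inequalities and Section 3 proves them. Section 4 compares them with earlier results and gives an application to scan statistics. Section 5 contains the lower bounds.

## 2. Main inequalities

Let $X_1,\dots,X_n$ be independent with common law $P$ on a measurable space $\mathcal X$. Let $\mathcal F$ be a finite class of measurable functions $\mathcal X\to[-1,1]$, and let $\mathrm{pen}:\mathcal F\to\mathbb R$ be a deterministic penalty. We study

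$$Z=\min_{f\in\mathcal F}\Big\{\sum_{i=1}^n f(X_i)+\mathrm{pen}(f)\Big\},$$

and write $\hat f$ for the first minimizer in a fixed enumeration of $\mathcal F$. The letters $C$ and $c$ denote positive universal constants whose values may change. Since $|\mathcal F|$ plays no role, the tail bounds extend by monotone approximation to countable classes with penalties bounded below.

In classification, $X_i$ is a labeled example and $\mathcal F$ consists of the indicators of the error sets of the classifiers. This class has the same VC dimension as the class of classifiers.

**Theorem 1.** *Suppose that $\mathcal F$ is $\{0,1\}$-valued with VC dimension at most $d$, where $d\ge1$, and that $\mathrm{pen}=0$. Put $v_0=\mathbb EZ(1-\mathbb EZ/n)$. Then*

$$\sqrt{\mathrm{Var}(Z)}\le\sqrt{v_0}+C\sqrt d ,$$

*and for all $u>0$ and either choice of sign,*

$$\mathbb P\Big[\pm(Z-\mathbb EZ)>\sqrt{2v_0u}+C\big(\sqrt{du}+u\big)\Big]\le e^{-u}.$$

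Thus the minimal empirical risk $\widehat L=Z/n$ has fluctuations of order at most $\sqrt{\mathbb E\widehat L/n}+\sqrt d/n$. In [2] the second term is $d^{1/4}n^{-3/4}$.

The variable $Z$ is also the number of examples one must delete before the sample can be classified perfectly. Theorem 1 therefore gives a blowing-up inequality at scale $\sqrt d$ instead of $\sqrt n$.

**Corollary 2.** *Under the assumptions of Theorem 1, for all $t>0$,*

$$\mathbb P[Z=0]\;\mathbb P[Z\ge t]\le\exp\Big(-\frac{ct^2}{d+t}\Big).$$

*Proof.* Suppose the product exceeds $e^{-u}$, and put $\tau=\sqrt{2u\mathbb EZ}+C(\sqrt{du}+u)$. Both factors exceed $e^{-u}$, so Theorem 1 gives $\mathbb EZ\le\tau$ and $t\le \mathbb EZ+\tau$. The first inequality implies $\tau\le C(\sqrt{du}+u)$. The second then gives $u\ge ct^2/(d+t)$. □

For real-valued classes we need a dimension at each scale. Given an integer $j\ge1$, call $f$ *high* at $x$ if $|f(x)|>2^{-j}$, and *low* at $x$ if $|f(x)|\le2^{-j-1}$. A set is *$j$-shattered* if, for each of its subsets, some $f\in\mathcal F$ is high on that subset and low on the rest of the set. Let $d_j(T)$ be the largest size of a $j$-shattered subset of $T$. Define the random variables

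$$D=3\sum_{j\ge1}4^{-j}d_j(\{X_1,\dots,X_n\}),\qquad
\Sigma=\min\Big\{\sum_{i=1}^n\hat f(X_i)^2,\ nP\hat f^{\,2}\Big\}.$$

For a $\{0,1\}$-valued class, $D$ is the VC dimension of its trace on the sample. If the fat-shattering dimension of $\{|f|:f\in\mathcal F\}$ at scale $\varepsilon$ is $O(\varepsilon^{-p})$ with $p<2$, then $D$ is bounded independently of $n$.

The Efron-Stein inequality bounds $\mathrm{Var}(Z)$ by twice the expected *sum* of the two quantities in $\Sigma$. The next theorem allows the *smaller* one, at the price of $\mathbb ED+1$. Write

$$\mathbb E_\lambda W=\frac{\mathbb E[We^{\lambda Z}]}{\mathbb Ee^{\lambda Z}},\qquad K(\lambda)=\lambda\mathbb E_\lambda Z-\log\mathbb Ee^{\lambda Z}.$$

**Theorem 3.** *For every class $\mathcal F$ as above, every penalty, and all $|\lambda|\le c$,*

$$K(\lambda)\le C\lambda^2\big(\mathbb E_\lambda\Sigma+\mathbb ED+1\big).$$

**Corollary 4.** *We have $\mathrm{Var}(Z)\le C(\mathbb E\Sigma+\mathbb ED+1)$. Moreover, for all $u>0$,*

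$$\mathbb P\big[|Z-\mathbb EZ|>C(\sqrt{vu}+u)\big]\le2e^{-u},$$

*where $v=n\sigma^2+\mathbb ED$ and $\sigma^2=\max_fPf^2$. If the functions and the penalty are nonnegative, one may also take $v=\mathbb EZ+\mathbb ED$.*

*Proof.* The variance bound follows from $K(\lambda)/\lambda^2\to\mathrm{Var}(Z)/2$ as $\lambda\to0$. For the tails, use $\Sigma\le n\sigma^2$ or $\Sigma\le Z$, and apply Lemma 7 below. This gives the bound with $v+1$ in place of $v$. The difference is absorbed into $Cu$, since only $u\ge\log2$ matters. □

## 3. Proofs of the main inequalities

We first sample without replacement from a large finite population. Fix $m\ge16n^2$ and points $x_1,\dots,x_m\in\mathcal X$. Put $\Omega=\{1,\dots,m\}$ and write $f(i)=f(x_i)$. Let $\mu$ be the uniform law on the $n$-element subsets $S$ of $\Omega$, and regard $Z$, $\hat f$, $d_j$, and $D$ as functions of $S$.

Fix $0<|\lambda|\le1/2$. Let $Q$ be the probability measure proportional to $e^{\lambda Z}\mu$, and let $K_m$ be its relative entropy with respect to $\mu$. We use the duality inequality

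$$\mathbb E_QW\le K_m+\log\mathbb E_\mu e^W, \tag{3.1}$$

and its analogue for $\mathbb E_\lambda$ and $K(\lambda)$.

A *face* is a pair $F=(A,U)$ of disjoint subsets of $\Omega$ such that $N=n-|A|$ satisfies $0\le N\le|U|$. We also write $F$ for the event $\{S\setminus U=A\}$. Under $\mu(\cdot\mid F)$, the set $S\cap U$ is a uniform $N$-element subset of $U$. The face is *open* if $0<N<|U|$.

An *exploration* is a rule that chooses an element of $U$ for each face with $U\neq\emptyset$. Starting from $(\emptyset,\Omega)$, we reveal whether the chosen element belongs to $S$, pass to the resulting face, and continue until $U$ is empty. We label the elements of $S$ as $i_n,\dots,i_1$ in order of discovery, and let $F_k$ be the face just before $i_k$ is found. Thus at $F_k$ we have $N=k$ and $S\cap U=\{i_1,\dots,i_k\}$.

For $i\in S$ and $l\notin S$, let $S^{il}$ be obtained by replacing $i$ with $l$. For an open face $F$, a set $S\in F$, and $i\in S\cap U$, define

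$$\delta_i^F(S)=\frac1{|U\setminus S|}\sum_{l\in U\setminus S}\frac{e^{\lambda(Z(S^{il})-Z(S))}-1}{\lambda}.$$

The following inequality allows these increments to be redistributed among the hidden points before they are squared. The only property of $Z$ that it uses is $|Z(S^{il})-Z(S)|\le2$.

**Proposition 5.** (Adaptive logarithmic Sobolev inequality.) *Let numbers $\rho_i^F(S)\ge0$ be given for all faces $F$, all $S\in F$, and all $i\in S\cap U$. Suppose that on every open face*

$$\mathbb E_Q\Big[\sum_{i\in S\cap U}2(\delta_i^F)_+\Bigm|F\Big]\le\mathbb E_Q\Big[\sum_{i\in S\cap U}\rho_i^F\Bigm|F\Big]. \tag{3.2}$$

*Then there is an exploration for which*

$$K_m\le\frac{\lambda^2}2e^{4|\lambda|}\,\mathbb E_Q\sum_{k=1}^n\big(\rho^{F_k}_{i_k}\big)^2 .$$

*Proof.* Fix an open face and put $p=N/|U|$. For $i\in U$, let

$$q_i=Q[i\in S\mid F],\qquad t_i=\mathbb E_Q[\delta_i^F\mid F,\,i\in S].$$

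If $S$ is uniform on $F\cap\{i\in S\}$ and $l$ is uniform on $U\setminus S$, then $S^{il}$ is uniform on $F\cap\{i\notin S\}$. Hence

$$1+\lambda t_i=\frac{\mathbb E_\mu[e^{\lambda Z}\mid F,\,i\notin S]}{\mathbb E_\mu[e^{\lambda Z}\mid F,\,i\in S]}=\frac{p(1-q_i)}{q_i(1-p)}\in\big[e^{-2|\lambda|},e^{2|\lambda|}\big]. \tag{3.3}$$

It follows that $p-q_i=\lambda(1-p)q_it_i$. Since $\sum_iq_i=N=p|U|$, we get $\sum_iq_it_i=0$. By Jensen's inequality and (3.2),

$$\sum_{i\in U}q_i|t_i|=2\sum_{i\in U}q_i(t_i)_+\le\sum_{i\in U}q_i\,\mathbb E_Q[\rho_i^F\mid F,\,i\in S].$$

So some $i$ satisfies $|t_i|\le\mathbb E_Q[\rho_i^F\mid F,i\in S]$. Let the exploration choose such an $i$.

By Taylor's formula, the relative entropy of a Bernoulli($q_i$) law with respect to a Bernoulli($p$) law equals $(q_i-p)^2/(2r(1-r))$ for some $r$ between $p$ and $q_i$. The bound on the odds ratio in (3.3) gives $r\ge e^{-2|\lambda|}q_i$ and $1-r\ge e^{-2|\lambda|}(1-p)$. This relative entropy is therefore at most

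$$\frac{\lambda^2}2e^{4|\lambda|}q_it_i^2\le\frac{\lambda^2}2e^{4|\lambda|}\,\mathbb E_Q\big[\mathbb 1_{i\in S}(\rho_i^F)^2\mid F\big].$$

On a face that is not open, the next answer is determined and contributes no entropy. The chain rule for relative entropy along the exploration completes the proof. □

Condition (3.2) involves $Q$, whereas VC bounds hold under $\mu$. To pass from one to the other, define for $S\in F$

$$\ell_F(S)=1+\log_+\frac{Q(S\mid F)}{\mu(S\mid F)}.$$

Call a face *sparse* if $N\ge1$ and $|U|\ge Nm/(8n)$. A sparse face has $|U|\ge2N^2$, so it is open.

**Lemma 6.** (i) *For any exploration, the maximum $Y$ of $\ell_F(S)$ over the visited faces satisfies $\mathbb E_QY\le K_m+2$.*

(ii) *For any exploration, the number $J$ of indices $k$ for which $F_k$ is not sparse satisfies $\mathbb E_QJ\le2K_m+2$.*

(iii) *Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing. If a function $G$ on a face $F$ satisfies $\mu[G>\phi(u)\mid F]\le2e^{-u}$ for all $u\ge1$, then*

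$$\mathbb E_Q[G_+\mid F]\le6\,\mathbb E_Q[\phi(\ell_F)\mid F].$$

*Proof.* (i) Let $M_t$ be the value of $\mu(F)/Q(F)$ after $t$ steps. This is a positive $Q$-martingale with $M_0=1$. The maximal inequality gives $Q[\max_tM_t\ge e^s]\le e^{-s}$, so $\mathbb E_Q\log\max_tM_t\le1$. The last face contains only $S$, and thus

$$Y=1+\log\frac{Q(S)}{\mu(S)}+\log\max_tM_t .$$

Taking expectations proves (i).

(ii) The sequence of answers determines $S$. Under $\mu$ it is therefore uniform among binary words of length $m$ with $n$ ones. If $F_k$ is not sparse, at least $k$ ones occur in the last $\lfloor km/(8n)\rfloor$ positions. This has probability at most $\binom nk(k/(8n))^k\le(e/8)^k$. As $J$ is at most the largest such $k$, we have $\mathbb E_\mu2^J\le\sum_{k\ge0}(e/4)^k<4$. Now apply (3.1).

(iii) Let $\xi=\min\{u\ge1:G\le\phi(u)\}$. Then $\mu[\xi>u\mid F]\le e^{1-u}$, so $\mathbb E_\mu[e^{\xi/3}\mid F]\le\frac32e^{1/3}\le e$. Consequently

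$$\mathbb E_Q[(\xi/3-\ell_F)_+\mid F]\le\mathbb E_Q[e^{\xi/3-\ell_F}\mid F]\le e^{-1}\mathbb E_\mu[e^{\xi/3}\mid F]\le1.$$

Since $\phi$ is subadditive, $G_+\le3\phi(\ell_F)+3\phi((\xi/3-\ell_F)_+)$. Conclude by Jensen's inequality and $\phi(1)\le\phi(\ell_F)$. □

We also record the standard integration step of the entropy method. Put $\Psi(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$.

**Lemma 7.** *Let $\alpha\in\mathbb R$ and $\beta\ge0$. If $K(\lambda)\le\lambda^2(\alpha\,\mathbb E_\lambda[Z-\mathbb EZ]+\beta)$ for $|\lambda|\le\lambda_0$, then $(1-\alpha\lambda)\Psi(\lambda)\le\beta\lambda^2$ in the same range.*

*If $\Psi(\lambda)\le v\lambda^2/(2(1-\kappa|\lambda|))$ for $|\lambda|<1/\kappa$, then $\mathrm{Var}(Z)\le v$ and $\mathbb P[\pm(Z-\mathbb EZ)>\sqrt{2vu}+\kappa u]\le e^{-u}$.*

*Proof.* Since $K=\lambda\Psi'-\Psi$, the first hypothesis says that $\Psi/\lambda-\alpha\Psi-\beta\lambda$ is nonincreasing. This function tends to zero at the origin, so its product with $\lambda$ is nonpositive. The second assertion is the usual bound for sub-gamma variables [3, Section 2.4]. □

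Two further observations serve both theorems. First, $Z(S^{il})-Z(S)\le\hat f(l)-\hat f(i)$, where $\hat f$ is the minimizer for $S$. The function $(e^{\lambda x}-1)/\lambda$ is increasing in $x$ and at most $(1+2|\lambda|)x_+$ on $[-2,2]$. Hence

$$(\delta_i^F)_+\le\frac{1+2|\lambda|}{|U\setminus S|}\sum_{l\in U\setminus S}\big(\hat f(l)-\hat f(i)\big)_+ . \tag{3.4}$$

In particular, $\rho_i^F=8$ always satisfies (3.2). We make this choice on all faces that are not sparse. On sparse faces we use the averages

$$a=\frac1N\sum_{i\in S\cap U}|\hat f(i)|,\qquad b=\frac1{|U\setminus S|}\sum_{l\in U\setminus S}|\hat f(l)| .$$

Second, we may return to independent sampling by drawing $x_1,x_2,\dots$ independently from $P$ and letting $m\to\infty$ with $n$ fixed. The $\mu$-expectation of a bounded symmetric function of the sample is a U-statistic, and it converges almost surely to the expectation under $P^n$. Thus $K_m\to K(\lambda)$, and $\mathbb E_QW\to\mathbb E_\lambda W$ for every such function $W$.

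**Proof of Theorem 1.** We use the following theorem of Li, Long, and Srinivasan [11]. There is a universal $C_0\ge1$ such that, if $\alpha,\nu\in(0,1/2]$, $u\ge1$, and

$$\alpha^2\nu N\ge C_0\big(d\log(1/\nu)+u\big),$$

then the empirical measure $R_N$ of $N$ independent draws from any law $R$ satisfies, with probability at least $1-e^{-u}$,

$$|Rf-R_Nf|\le\alpha(Rf+R_Nf+\nu)\quad\text{for all }f\in\mathcal F. \tag{3.5}$$

Fix $\varepsilon\in[|\lambda|,1]$, and define the concave nondecreasing function

$$\phi_N(z)=\min\{1,\ \varepsilon x^{1/2},\ \varepsilon x^{3/4}\},\qquad x=\frac z{\varepsilon^2N}.$$

We claim that for $u\ge1$ and $z=d+u$, with probability at least $1-e^{-u}$,

$$Rf-R_Nf\le\frac\varepsilon2R_Nf+C\phi_N(z)\quad\text{for all }f\in\mathcal F. \tag{3.6}$$

If $144C_0x^{3/4}\le1/2$, take $\nu=144C_0x^{3/4}$ and $\alpha=\varepsilon/6$. Then $\nu\ge x$ and

$$\alpha^2\nu N=4C_0zx^{-1/4}\ge C_0z\big(1+\log(1/x)\big).$$

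So (3.5) applies and gives $Rf-R_Nf\le\frac25\varepsilon R_Nf+\frac15\varepsilon\nu$, which implies (3.6). Otherwise $x\ge c$, so $\phi_N(z)\ge c\min\{1,\sqrt{z/N}\}$. If $2C_0z/N\le1/4$, use (3.5) with $\nu=1/2$ and $\alpha^2=2C_0z/N$. If not, (3.6) is trivial. This proves the claim.

Now let $F$ be sparse and let $R$ be uniform on $U$. The $N$ draws are distinct with probability at least $1-N^2/(2|U|)\ge1/2$, and conditionally on this they form a uniform subset. Also $b-a=(R\hat f-a)/(1-N/|U|)$ and $N/|U|\le1/2$. Hence $G=b-(1+\varepsilon)a$ satisfies

$$\mu[G>C\phi_N(d+u)\mid F]\le2e^{-u},\qquad u\ge1.$$

Because $\hat f$ is binary, $\sum_{i\in S\cap U}|\hat f(i)-a|=2Na(1-a)$. By (3.4),

$$\sum_{i\in S\cap U}2(\delta_i^F)_+\le2N(1+2|\lambda|)(1-a)b\le(1+5\varepsilon)\sum_{i\in S\cap U}|\hat f(i)-a|+4NG_+ .$$

Lemma 6(iii) now shows that (3.2) holds with

$$\rho_i^F=(1+5\varepsilon)|\hat f(i)-a|+C\phi_N(d+\ell_F).$$

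Take the exploration given by Proposition 5. Put $y_k=\hat f(i_k)$, $a_k=(y_1+\dots+y_k)/k$, and $w_k=(1+5\varepsilon)|y_k-a_k|$, so that $w_k\le6$. The updating formula for the sample variance gives

$$\sum_{k=1}^n(y_k-a_k)^2\le\sum_{k=2}^n\frac k{k-1}(y_k-a_k)^2=\sum_{k=1}^n(y_k-a_n)^2=Z\Big(1-\frac Zn\Big).$$

Set $z=d+Y$. When $F_k$ is sparse,

$$\big(\rho_{i_k}^{F_k}\big)^2\le\big(w_k+C\phi_k(z)\big)^2\le
\begin{cases}w_k^2+C\sqrt{z/k},&k\le z/\varepsilon^2,\\[2pt]
(1+\varepsilon)w_k^2+C\varepsilon\big(z/(\varepsilon^2k)\big)^{3/2},&k>z/\varepsilon^2.\end{cases}$$

In each range, the last terms sum to at most $Cz/\varepsilon$. The faces that are not sparse contribute $64J$. Proposition 5 and Lemma 6 therefore yield

$$K_m\le\frac{\lambda^2}2\Big((1+C\varepsilon)\,\mathbb E_Q\Big[Z\Big(1-\frac Zn\Big)\Big]+\frac C\varepsilon(d+K_m)\Big).$$

Let $m\to\infty$. Since $\lambda^2/\varepsilon\le|\lambda|\le\varepsilon$, the entropy on the right can be absorbed when $|\lambda|\le c$, at the cost of a factor $1+C\varepsilon$. By concavity,

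$$Z(1-Z/n)\le v_0+(1-2\mathbb EZ/n)(Z-\mathbb EZ),$$

and the slope here lies in $[-1,1]$. The first part of Lemma 7 gives

$$\Psi(\lambda)\le\frac{\lambda^2}2\Big((1+C\varepsilon)v_0+\frac{Cd}\varepsilon\Big)\qquad\text{for }|\lambda|\le\min\{c,\varepsilon\}.$$

For each $\lambda$, choose $\varepsilon=\max\{|\lambda|,\sqrt{d/(v_0+d)}\}$. We obtain

$$\Psi(\lambda)\le\frac{\lambda^2(\sqrt{v_0}+C\sqrt d)^2}{2(1-C|\lambda|)},\qquad|\lambda|<1/C,$$

and the second part of Lemma 7 finishes the proof. □

For Theorem 3 we need a substitute for Sauer's lemma. The argument is that of Alon, Hanneke, Holzman, and Moran [1]. We include it to exhibit the dependence on $M/d$.

**Lemma 8.** *Let $T$ have $M$ elements and let $d=d_j(T)$. There is a family $\mathcal H\subset\{0,1\}^T$ with $\log|\mathcal H|\le CM(d/M)^{3/4}$ such that, for each $f\in\mathcal F$, some $h\in\mathcal H$ equals $1$ where $f$ is high and $0$ where $f$ is low.*

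*Proof.* For $\mathcal G\subset\mathcal F$, let $\mathrm{sh}(\mathcal G)$ count the subsets of $T$ that $\mathcal G$ $j$-shatters. The empty set counts when $\mathcal G\ne\emptyset$. Let $\mathcal G_x^1$ and $\mathcal G_x^0$ consist of the members that are high and low at $x$, respectively. A set shattered by either subclass omits $x$. If both shatter it, its union with $\{x\}$ is shattered by $\mathcal G$. Therefore

$$\mathrm{sh}(\mathcal G)\ge\mathrm{sh}(\mathcal G_x^0)+\mathrm{sh}(\mathcal G_x^1).$$

Given $f$, go through $T$ in a fixed order, starting with $\mathcal G=\mathcal F$. At $x$, set $h(x)=1$ if $\mathrm{sh}(\mathcal G_x^1)\ge\mathrm{sh}(\mathcal G_x^0)$, and $h(x)=0$ otherwise. If this violates the requirement for $f$, correct it and replace $\mathcal G$ by the subclass containing $f$. Each correction at least halves $\mathrm{sh}(\mathcal G)$, so there are at most $r=\lfloor\log_2\mathrm{sh}(\mathcal F)\rfloor$ corrections. Their positions determine $h$.

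If $d=0$, then $r=0$. Otherwise $d\le r\le\min\{M,d\log_2(eM/d)\}$, and

$$\log|\mathcal H|\le r\log(eM/r)\le2d\log^2(eM/d)\le CM(d/M)^{3/4}.\qquad\square$$

Put $\omega(x)=\min\{1,x^{3/4}\}$, which is concave and nondecreasing, and define

$$\Delta_j(S)=d_j(S)+20\,\mathbb E_\mu d_j,\qquad\gamma_N(S)=\sum_{j\ge1}2^{-j}\omega\big(\Delta_j(S)/N\big).$$

**Lemma 9.** *On a sparse face, $G=\max\{a,b\}-12\min\{a,b\}-C\gamma_N$ satisfies*

$$\mu\big[G>\min\{1,2u/N\}\mid F\big]\le2e^{-u},\qquad u>0.$$

*Proof.* Work under $\mu(\cdot\mid F)$. Let $T=S\cap U$, and let $T'$ be a uniform $N$-element subset of $V=U\setminus S$. We first show that

$$\mathbb E[d_j(T')\mid T]\le20\,\mathbb E_\mu d_j . \tag{3.7}$$

Fix $V$, whose size is at least $Nm/(16n)$. Let $S'$ be an independent set with law $\mu$, and put $\kappa=|S'\cap V|$. Then $\mathbb E\kappa\ge N/16$ and $\mathbb E[\kappa(\kappa-1)]\le(\mathbb E\kappa)^2$. For $\theta\in[0,1]$,

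$$\min\{\kappa,N\}\ge\theta\kappa-\theta^2\kappa(\kappa-1)/N.$$

This is clear when $\kappa\le N$, and when $\kappa>N$ the right side is at most $N/2$. Taking $\theta=N/(16\mathbb E\kappa)$ gives $\mathbb E\min\{\kappa,N\}\ge N/20$.

Given $\kappa$, we may couple the sets so that $S'\cap V$ contains a uniform subset of $T'$ of size $\min\{\kappa,N\}$. On average this retains a fraction $\min\{\kappa,N\}/N$ of a largest $j$-shattered subset of $T'$. This proves (3.7).

Next, generate $(T,T')$ by choosing $N$ disjoint pairs in $U$ at random and splitting each pair by a fair coin. Condition on the pairs, and let $\mathcal H_j$ be the family given by Lemma 8 for $T\cup T'$ at scale $j$. Then

$$\log|\mathcal H_j|\le CN\omega\big((d_j(T)+d_j(T'))/N\big).$$

Write $h(T)=\sum_{i\in T}h(i)$. Since $(e^{1/2}+e^{-3/2})/2<1$, each fixed binary $h$ satisfies $\mathbb E\exp(\frac12(h(T')-3h(T)))\le1$. Sum over $\mathcal H_j$, and then use convexity of the exponential with weights $2^{-j}$, to get

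$$\mathbb E\exp\Big(\sum_j2^{-j}\Big[\frac12\max_{h\in\mathcal H_j}\big(h(T')-3h(T)\big)-\log|\mathcal H_j|\Big]\Big)\le1. \tag{3.8}$$

If $h_j\in\mathcal H_j$ corresponds to $\hat f$, then $g=\sum_j2^{-j}h_j$ satisfies $|\hat f|\le g\le4|\hat f|$ on $T\cup T'$. Hence

$$|\hat f|(T')-12|\hat f|(T)\le g(T')-3g(T).$$

Remove the conditioning on the pairs in (3.8), and apply Jensen's inequality conditionally on $T$, which determines $\hat f$. The concavity of $\omega$ and (3.7) give

$$\mathbb E_\mu\Big[\exp\Big(\frac N2(b-12a-C\gamma_N)\Big)\Bigm|F\Big]\le1.$$

Inequality (3.8) also holds with $T$ and $T'$ exchanged, which gives the same bound with $a$ and $b$ exchanged. Markov's inequality and $G\le1$ complete the proof. □

**Proof of Theorem 3.** On a sparse face, (3.4) gives

$$\sum_{i\in S\cap U}2(\delta_i^F)_+\le4N(a+b)\le4N\big(13\min\{a,b\}+C\gamma_N+G_+\big),$$

with $G$ as in Lemma 9. By Lemma 6(iii), condition (3.2) holds with

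$$\rho_i^F=C\big(\min\{a,b\}+\gamma_N+\min\{1,\ell_F/N\}\big).$$

Take the exploration given by Proposition 5. We bound the sum of squares of each of the three terms over the sparse faces $F_k$.

Write $a_k,b_k$ for the values of $a,b$ at $F_k$. The $a_k$ are running averages of $|\hat f(i_k)|$, so Hardy's inequality gives

$$\sum_ka_k^2\le4\sum_{i\in S}\hat f(i)^2.$$

Let $P_m$ be the uniform law on $\Omega$, and let $g^*$ be the nonincreasing rearrangement of $|\hat f|$ under $P_m$. Put $H(s)=s^{-1}\int_0^sg^*$. Since $b_k$ is an average over at least $km/(16n)$ elements, $b_k\le H(k/(16n))$. The integral form of Hardy's inequality gives

$$\sum_kb_k^2\le16n\int_0^1H^2\le64\,nP_m\hat f^{\,2}.$$

Thus $\sum_k\min\{a_k,b_k\}^2\le64\Sigma_m$, where $\Sigma_m$ is defined like $\Sigma$ with $P_m$ in place of $P$.

For the second term, direct integration gives

$$\int_0^\infty\omega(s/x)\,\omega(t/x)\,dx=6s^{3/4}t^{1/4}-3s\qquad(0\le s\le t).$$

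The integral is therefore at most $6s^{3/4}t^{1/4}$ whichever of $s,t$ is larger. With $e_j=4^{-j}\Delta_j$, we obtain

$$\sum_k\gamma_k^2\le12\sum_{j\le j'}2^{(j-j')/2}e_j^{3/4}e_{j'}^{1/4}\le C\sum_je_j\le C(D+\mathbb E_\mu D),$$

where the middle step uses $e_j^{3/4}e_{j'}^{1/4}\le e_j+e_{j'}$.

Finally, $\sum_k\min\{1,Y/k\}^2\le3Y$, and the faces that are not sparse contribute $64J$. Proposition 5 and Lemma 6 yield

$$K_m\le C\lambda^2\big(\mathbb E_Q[\Sigma_m+D]+\mathbb E_\mu D+K_m+1\big).$$

As $m\to\infty$, we have $|\Sigma_m-\Sigma|\le n\max_f|P_mf^2-Pf^2|\to0$ almost surely. Hence

$$K(\lambda)\le C\lambda^2\big(\mathbb E_\lambda\Sigma+\mathbb E_\lambda D+\mathbb ED+K(\lambda)+1\big). \tag{3.9}$$

It remains to bound $\mathbb E_\lambda D$. Replacing one observation lowers $d_j$ by at most one, and can do so only if that observation belongs to a chosen largest $j$-shattered set. The squares of these decrements therefore sum to at most $d_j$. Under this condition, Theorem 5 of [2] gives

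$$\log\mathbb Ee^{s(d_j-\mathbb Ed_j)}\le \frac{s^2\,\mathbb Ed_j}{1-s},\qquad 0<s<1.$$

In particular, $\log\mathbb Ee^{d_j/2}\le\mathbb Ed_j$. Hölder's inequality with weights $3\cdot4^{-j}$ gives $\log\mathbb Ee^{D/2}\le\mathbb ED$. By duality, $\mathbb E_\lambda D\le2K(\lambda)+2\mathbb ED$. Substitute this in (3.9) and absorb $K(\lambda)$ for $|\lambda|\le c$. □

## 4. Consequences and relation to previous results

Let $Z^{(i)}$ be the value of $Z$ when $X_i$ is replaced by an independent copy $X_i'$. The inequalities of [2] are expressed through

$$V_\pm=\sum_{i=1}^n\mathbb E\big[(Z-Z^{(i)})_\pm^2\mid X_1,\dots,X_n\big],$$

and the Efron-Stein inequality reads $\mathrm{Var}(Z)\le\mathbb EV_+=\mathbb EV_-$. For the minimal empirical risk, the starting point of [2] is $V_-\le nP\hat f$. Together with (3.5), it gives

$$\mathbb EV_-\le C\big(\mathbb EZ+d\log(en/d)\big),\qquad n\ge d.$$

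Proposition 13 below shows that the logarithm cannot be removed from this estimate. Thus Theorem 1 does not follow from a better bound on $V_\pm$.

Related work addresses different quantities. Boucheron and Massart [4] prove variance and Bernstein bounds for the empirical excess risk under margin conditions. Wu and Yang [19] compare the minimal empirical risk with the minimal true risk. That difference includes a bias, which may be much larger than the fluctuations studied here.

We turn to Talagrand's inequality. Suppose $Pf=0$ for all $f\in\mathcal F$, and let $W=\max_f|\sum_if(X_i)|$. The inequalities of Bousquet [5] and Klein and Rio [9] give Bernstein tails with variance factor $n\sigma^2+2\mathbb EW$. Corollary 4, applied to $\mathcal F\cup(-\mathcal F)$, gives the factor $C(n\sigma^2+\mathbb ED)$. Up to constants, this is never worse.

**Proposition 10.** *If $Pf=0$ for all $f\in\mathcal F$, then $\mathbb ED\le24\,\mathbb EW$.*

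*Proof.* Let $\epsilon_i$ be independent random signs, and put $R=\mathbb E_\epsilon\max_f\sum_i\epsilon_i|f(X_i)|$. On a largest $j$-shattered set, choose $f$ high where the sign is positive and low where it is negative. Let the choice depend on these signs only. This shows that $R\ge2^{-j-2}d_j$, and hence $D\le12R$. The contraction and symmetrization inequalities give $\mathbb ER\le2\mathbb EW$. □

Our argument does not recover the numerical constants or the Poissonian far tails of the classical inequalities, and it uses identical distributions. The gain is greatest for classes of small sets, where $\mathbb EW$ grows with $n$ but $D$ does not.

**Corollary 11.** (Scan statistics.) *Let $\mathcal A$ be a countable class of measurable sets of VC dimension at most $d$, with $P(A)\le s/n$ for all $A\in\mathcal A$. Let $M=\max_{A}\#\{i:X_i\in A\}$. Then, for all $u>0$,*

$$\mathbb P\Big[|M-\mathbb EM|>C\big(\sqrt{(s+d)u}+u\big)\Big]\le2e^{-u}.$$

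*Proof.* Apply Corollary 4 to the functions $-\mathbb 1_A$. □

For $n$ disjoint sets of probability $1/n$, we have $s=d=1$, while Talagrand's variance factor is of order $\log n/\log\log n$. Bounded fluctuations are classical in that example, and are known for certain geometric windows, see Penrose [14]. Corollary 11 gives them for every VC class and every distribution when $s$ is bounded.

## 5. Lower bounds

A class with one element shows that the coefficient of $\sqrt{v_0}$ in Theorem 1 cannot be lowered. The following example shows that the variance can be of order $\mathbb EZ+d$. Taking $k=0$ shows that the term $\sqrt d$ is necessary.

**Proposition 12.** *For all integers $d\ge1$, $k\ge0$, and $n\ge2(k+d)$, there is a classification problem of VC dimension $d$ with*

$$\mathbb EZ\le k+\sqrt{k+d},\qquad\mathrm{Var}(Z)\ge c(k+d).$$

*Proof.* Let the inputs be uniform on a large finite set, with independent Bernoulli labels of mean $(k+d)/n$. Take as classifiers the indicators of sets of at most $d$ points. As the input set grows, $Z$ converges in law to $(B-d)_+$, where $B$ is binomial with parameters $n$ and $(k+d)/n$. The limit has mean at most $k+\frac12\sqrt{k+d}$.

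The integer $\mathbb EB$ is a median of $B$. Comparing with an independent copy, we get

$$\mathrm{Var}\big((B-d)_+\big)\ge\frac12\,\mathbb E(B-\mathbb EB)_+^2\ge\frac18\big(\mathbb E|B-\mathbb EB|\big)^2.$$

Since $\mathrm{Var}(B)\ge(k+d)/2$ and $\mathbb E(B-\mathbb EB)^4\le5\,\mathrm{Var}(B)^2$, Hölder's inequality bounds the last expression below by $c(k+d)$. □

Next we show that the Efron-Stein estimate can exceed the variance by a logarithmic factor.

**Proposition 13.** *Whenever $n\ge Cd$, there is an instance of Theorem 1 with*

$$\mathbb EZ\le2d,\qquad\mathrm{Var}(Z)\le Cd,\qquad\mathbb EV_+=\mathbb EV_-\ge cd\log(n/d).$$

*Proof.* Let $r$ be the largest integer with $2dr\log r\le n$, so that $\log r\ge c\log(n/d)$. Let $\mathcal X$ consist of $d$ groups of $r$ points, each point having mass $p=(\log r)/n$, and one more point $*$ carrying the remaining mass, which is at least $1/2$. Let $\mathcal F$ consist of the indicators of sets formed by choosing one point from each group. Its VC dimension is at most $d$, and $Z$ is the sum over the groups of their smallest occupancy numbers.

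The following estimates hold uniformly as $r\to\infty$, since $np^2\le(\log r)/(2r)$. Occupancy numbers are negatively associated, so all those in a given group exceed one with probability at most

$$\big(1-np(1-p)^{n-1}\big)^r\le r^{-1+o(1)}.$$

By the Cauchy-Schwarz inequality, the smallest has mean at most $1+(1+\log r)r^{-1/2+o(1)}\le2$. Thus $\mathbb EZ\le2d$, and Theorem 1 gives the variance bound.

The number of points of a group missed by $X_2,\dots,X_n$ has factorial moments

$$r(r-1)\cdots(r-l+1)(1-lp)^{n-1}\longrightarrow1.$$

It therefore equals one with probability tending to $e^{-1}$. If $X_1=*$ and $X_1'$ is the only missed point of its group, then $Z^{(1)}=Z+1$. Hence

$$\mathbb EV_-\ge\tfrac12\,ndp\,\big(e^{-1}-o(1)\big)\ge cd\log r.\qquad\square$$

*Remark.* The weights $4^{-j}$ in the definition of $D$ are also of the right order. Let $0=d_0^*\le d_1^*\le\cdots$ be an eventually constant sequence of integers. For each $j\ge1$, take $d_j^*-d_{j-1}^*$ points of mass $1/n$ and set $h=2^{1-j}$ on them. Put the remaining mass on a point where $h=0$. Let $\mathcal F=\{h\mathbb 1_A:A\subset\mathcal X\}$ and $\mathrm{pen}(f)=-\frac12\sum_xf(x)$. Then $d_j(\mathcal X)=d_j^*$.

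The minimizer equals $h$ on the unsampled points and vanishes elsewhere, so $\Sigma=0$. As $n\to\infty$, the points are missed asymptotically independently, each with probability $e^{-1}$. Therefore

$$\mathrm{Var}(Z)\longrightarrow\frac{e-1}{4e^2}\sum_xh(x)^2=\frac{e-1}{4e^2}\cdot3\sum_{j\ge1}4^{-j}d_j^* .$$
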